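\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\FY}{FY}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Burnside process on large balanced contingency tables:\\ Mixing from a typical start and a nearly linear time sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
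\maketitle

\begin{abstract}
Diaconis and Howes gave a fast implementation of one step of the Burnside process on $I\times J$ contingency tables with total $n$, and left open the number of steps required. We determine this number, up to powers of $\log n$, for large tables with balanced margins and a typical starting table. It is $1+n/(IJ)^2$. Here `large' means that $I$ and $J$ exceed a fixed power of $\log n$. `Balanced' means that the smallest average entry of a row or column is bounded below and is comparable to the largest expected entry. Dense magic squares and the smooth margins of Barvinok and Hartigan are balanced. For such tables the process mixes in polylogarithmically many steps until $n$ reaches $(IJ)^2$, and then slows down linearly. The bound is false for the worst starting table. Under the same assumptions we give an algorithm that draws an approximately uniform table in time $IJ$ times a power of $\log n$, on both sides of the transition.
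\end{abstract}

\noindent\textbf{Keywords:} Burnside process, contingency tables, mixing time, logarithmic Sobolev inequality

\section{Introduction}\label{sec:intro}

Suppose that a finite group acts on a finite set. The Burnside process \citep{jerrum} moves from a point to a random group element that fixes it, and then to a random point fixed by that element. In the long run the orbit of the current point is uniformly distributed. The double cosets of two Young subgroups of $S_n$ are the orbits of such an action, and they correspond to the $I\times J$ arrays of non-negative integers with given row and column sums. The process therefore induces a Markov chain $P$ on this set $\T$ of contingency tables, and the stationary distribution $\pi$ of $P$ is uniform. \citet{DH} showed how to take a step of $P$ at average cost $O((IJ\log n)^2)$. Their work raises three questions.
\begin{itemize}
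\item How many steps are needed?
\item Does the number of steps grow with the size of the entries?
\item If it does, can the same ingredients give a sampler that stays fast?
\end{itemize}
We answer these questions for large tables whose margins are balanced in the following sense. Call a row or column a \emph{line}. A line $v$ has $|v|$ cells and a prescribed sum $d_v\ge1$. Let
\[
z=\min_v d_v/|v|
\]
be the smallest average entry of a line.

\begin{definition}\label{def:balanced}
The margins are \emph{$\kappa$-balanced} if $\kappa z\ge1$ and $\E_\pi T_e\le\kappa z$ for every cell $e$.
\end{definition}

If all row sums are equal, all column sums are equal and $n\ge IJ$, then the margins are $1$-balanced by symmetry. Further examples are in Section~\ref{sec:balanced}. We measure convergence from a typical start by
\[
t_{\rm avg}(\varepsilon)=\min\Big\{t:\sum_{T\in\T}\pi(T)\,\|P^t(T,\cdot)-\pi\|_{\rm TV}\le\varepsilon\Big\}.
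\]
At this time the chain is within $\sqrt\varepsilon$ of uniform from all but a fraction $\sqrt\varepsilon$ of the starting tables. Both of our theorems assume that
\begin{equation}\label{eq:standing}
\text{the margins are $\kappa$-balanced},\quad 0<\varepsilon\le\tfrac14,\quad
\min(I,J)\ge\Lambda^{C},\quad\text{where }\Lambda=\lceil\kappa\log(n/\varepsilon)\rceil .
\end{equation}
Here $C$ is a sufficiently large absolute constant. For bounded $\kappa$ this allows $n$ to be exponentially large in a small power of $\min(I,J)$.

\begin{theorem}\label{thm:mix}
Under \eqref{eq:standing}, the Burnside process satisfies
\[
\Lambda^{-3}\Big(1+\frac{n}{(IJ)^2}\Big)\le t_{\rm avg}(\varepsilon)\le\Lambda^{C}\Big(1+\frac{n}{(IJ)^2}\Big).
\]
The lower bound holds for the time to get within $\varepsilon$ of $\pi$ from any single table. From some table this time is at least $\Lambda^{-3}\min(I,J)\,n/(IJ)^2$.
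\end{theorem}

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that takes margins, $\kappa$ and $\varepsilon$ satisfying \eqref{eq:standing}, uses at most $IJ\Lambda^C$ bit operations, and returns a table whose distribution is within $\varepsilon$ of $\pi$ in total variation.
\end{theorem}

For example, consider $m\times m$ magic squares with line sum $r=m^a$, where $a\ge1$ is fixed. From a typical start, the Burnside process mixes in $(\log m)^{O(1)}$ steps if $a\le3$, and in $m^{a-3+o(1)}$ steps if $a>3$. The algorithm of Theorem~\ref{thm:alg} takes time $m^2(\log m)^{O(1)}$ for every $a$. Up to the logarithms, this is the time needed to write the answer down.

The location of the transition has a simple explanation. A step of the process cuts each entry into the cycle lengths of a random permutation. A cycle can leave its cell only if another cell has a cycle of exactly the same length. For length $l$ this has probability about $\min(1,IJ/l)$, and the cycles that matter have $l$ of order $n/(IJ)$. The content of Theorem~\ref{thm:mix} is that nothing else slows the chain down.

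Section~\ref{sec:background} gives background and reviews earlier work. Section~\ref{sec:lsi} proves a logarithmic Sobolev inequality for the uniform distribution on balanced tables. Section~\ref{sec:burnside} applies it to the Burnside process, and Section~\ref{sec:sampler} describes the sampler. The longer proofs are collected in the appendix.

\section{Background on contingency tables and the Burnside process}\label{sec:background}

Throughout, $N=IJ$ and $m=\min(I,J)$. For an array $A$ indexed by cells, $A_v=\sum_{e\in v}A_e$ is its sum along the line $v$. For balanced margins, $z\le n/N\le\kappa z$.

\subsection{The lumped process}

Let $s=(s_v)$ be non-negative integer margins whose row total and column total both equal $s_+$. The Fisher--Yates distribution $\FY(s)$ gives a table $X$ with these margins the probability
\[
\frac1{W(s)}\prod_e\frac1{X_e!},\qquad\text{where}\quad W(s)=\frac{s_+!}{\prod_v s_v!}.
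\]
To sample it, give each line $s_v$ tokens, match the row tokens to the column tokens by a uniform bijection, and count the matched pairs in each cell.

We use the description of $P$ in \citet[Section~3]{DH}. Given $T\sim\pi$, choose independent uniform permutations of $T_e$ points, one for each cell, and let $a^{(l)}_e$ be the number of $l$-cycles in cell $e$. The array $a$ has probability proportional to $\prod_{e,l}1/(l^{a_e^{(l)}}a_e^{(l)}!)$. Let $\mathcal R=(a_v^{(l)})_{v,l}$ record its line sums. Given $\mathcal R$, the tables $a^{(l)}$ are independent and have Fisher--Yates distributions. A step of the process draws $a$ given $T$, redraws $a$ given $\mathcal R$, and returns $\sum_l l\,a^{(l)}$. Thus $P$ is symmetric, and
\begin{equation}\label{eq:P}
Pg=\E\big[\E[g(T)\mid\mathcal R]\,\big|\,T\big].
\end{equation}

\subsection{Balanced margins}\label{sec:balanced}

Definition~\ref{def:balanced} concerns only expectations, but it controls the tails as well.

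\begin{lemma}\label{lem:tail}
For any margins, any cell $e$ and any integers $j,k\ge1$, we have $\pi(T_e\ge jk)\le\pi(T_e\ge k)^j$.
\end{lemma}

\begin{proof}
Subtracting $k$ from cell $e$ shows that $|\T|\,\pi(T_e\ge k)$ counts the tables in which the two margins through $e$ are lowered by $k$. These counts are coefficients of a denormalized Lorentzian polynomial \citep[Section~4.3]{BLP}, taken in a direction where one exponent rises and another falls. They are therefore log-concave in $k$ \citep{BH20}. They are also non-increasing, and $\pi(T_e\ge0)=1$.
\end{proof}

\begin{example}[Smooth margins]\label{ex:smooth}
The \emph{typical table} $(z_e)$ maximizes $\sum_e[(z_e+1)\log(z_e+1)-z_e\log z_e]$ among non-negative real tables with the given margins. \citet{BH12} call the margins $\delta$-smooth if $\delta\le I/J\le1/\delta$ and there is a $\tau\ge\delta$ with $\delta\tau\le z_e\le\tau$ for all $e$. This can be checked by convex optimization. For $I$ large in terms of $\delta$, such margins are $\kappa$-balanced with $\kappa$ depending only on $\delta$. Appendix~\ref{app:smooth} derives this from their enumeration formula.
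\end{example}

Comparable margins need not be balanced with bounded $\kappa$. \citet{DLP} describe a phase transition beyond which a few entries of a uniform table become much larger than the rest.

\subsection{Rates of convergence and earlier algorithms}

Sharp rates for the Burnside process are known in some examples, including binary words \citep{DZ} and Sylow double cosets \citep{howes}. For contingency tables, \citet[Chapter~5]{dittmer} proved rapid mixing when the table is large and sparse. Theorem~\ref{thm:mix} concerns dense tables.

Polynomial time samplers were first found for large margins \citep{DKM,morris} and for a bounded number of rows \citep{CDGJM}. \citet{BLSY} gave a quasi-polynomial counting algorithm for a class of smooth margins. Recently \citet{openai} gave a polynomial time exact sampler for arbitrary margins; see also \citet{ChenLiu}. These last results are more general than Theorem~\ref{thm:alg}, whose point is the running time. Linear time was achieved by \citet{AGW} for sparse tables, with margins of order at most $n^{1/4}$. We know of no published nearly linear bound for dense tables in which both dimensions grow. Sampling a table through its binary digits goes back to \citet{DeSalvoZhao}. Our layers are also indexed by powers of two, but they are Fisher--Yates tables, as in the Burnside process, and not binary tables.

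\subsection{Entropy}

Let $\Phi(a,b)=a\log(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. For $g\ge0$ put
\[
\Ent g=\E\,\Phi(g,\E g)=\min_{b>0}\E\,\Phi(g,b),\qquad \Ent(g\mid Y)=\Ent g-\Ent\E[g\mid Y].
\]
The second quantity is the average entropy of $g$ under the conditional distributions given $Y$. If $g$ is the density of $\nu$ with respect to $\pi$, then $\Ent_\pi g$ is the relative entropy $D(\nu\|\pi)$. We use the following known inequalities. If $g$ is a function of independent variables $x_i$, then
\begin{equation}\label{eq:product}
\sum_i\Ent\E[g\mid x_i]\le\Ent g\le\sum_i\Ent\big(g\mid(x_j)_{j\ne i}\big).
\end{equation}
If $g$ is a function of a uniform bijection $\sigma$ between two sets of size $a$, then
\begin{align}
\sum_p\Ent\E[g\mid\sigma(p)]&\le2\Ent g,\label{eq:CLL}\\
\Ent g&\le O\Big(\frac{\log a}{a}\Big)\sum_{p,p'}\E\Big(\sqrt{g(\sigma\circ(p\,p'))}-\sqrt{g(\sigma)}\Big)^2.\label{eq:LY}
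\end{align}
The first is the entropy form of the permanent inequality of \citet{CLL}. The second is the logarithmic Sobolev inequality for random transpositions \citep{DSC,LY}. Finally, on a finite space whose smallest atom has mass $p_*$,
\begin{equation}\label{eq:crude}
\Ent g\le O(\log(2/p_*))\Var\sqrt g
\end{equation}
\citep[Appendix]{DSC}.

\paragraph{Conventions.} From now on we assume \eqref{eq:standing}. Then $n\ge N/\kappa\ge m\ge2^C$. Hence $N\le n^2$, $\log|\T|\le n^3$, and $\Lambda$ exceeds any absolute constant we need. We write $A\preceq B$ for $A\le\Lambda^{O(1)}B$, where the exponent is absolute and does not depend on $C$. A number is \emph{negligible} if it is at most $(\varepsilon/n)^{c\Lambda}$ for an absolute $c>0$. It stays negligible when multiplied by a fixed power of $n$. For a density $g$ with respect to $\pi$, the symbol $\err(g)$ stands for a quantity $\E_\pi[g\beta]$, where $\beta\ge0$ does not depend on $g$ and $\E_\pi\beta$ is negligible. The function $\beta$ may change from line to line.

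\section{A logarithmic Sobolev inequality for tables}\label{sec:lsi}

Let $e$ and $e'$ be cells in different rows and different columns. If $T_e,T_{e'}\ge l$, let $T^{e,e',l}$ be the table obtained by subtracting $l$ from these cells and adding $l$ to the other two corners of their rectangle. Summing over ordered pairs of this kind, define
\[
\cE_l(g)=\frac1N\sum_{e,e'}\E_\pi\Big[1\{T_e,T_{e'}\ge l\}\Big(\sqrt{g(T^{e,e',l})}-\sqrt{g(T)}\Big)^2\Big].
\]
Let $L$ be the largest integer with $2^L\le\max(1,z/2)$. Then $2^L\ge z/4$ and $L+1\le2\Lambda$. The aim of this section is the following inequality.

\begin{proposition}\label{prop:lsi}
For every density $g$ with respect to $\pi$,
\[
\Ent g\preceq\sum_{k=0}^L\cE_{2^k}(g)+\err(g).
\]
\end{proposition}

The difficulty lies in the $I+J$ exact constraints on a table. Section~\ref{sec:layers} removes a thin Fisher--Yates layer at each scale $2^k$. Summing over these layers replaces the constraints by the explicit weights $W$. Section~\ref{sec:box} chooses coordinates in which what remains is a product measure times a smooth, nearly log-concave factor. Section~\ref{sec:convex} shows that such a measure behaves like a product measure.

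\subsection{Fisher--Yates layers}\label{sec:layers}

Put $\theta=1/(8\Lambda)$ and define $u(t)$ by
\[
\sum_{t\ge0}u(t)x^t=\frac1{1-x}\exp\Big(-\theta\sum_{k=0}^Lx^{2^k}\Big).
\]
Since $\theta(L+1)\le1/4$, we have $|u(t)-1|\le e^{1/4}-1<1/3$. Multiplying back by the exponential gives, for every $t\ge0$,
\begin{equation}\label{eq:split}
\sum_{U+\sum_k2^kX^k=t}u(U)\prod_{k=0}^L\frac{\theta^{X^k}}{X^k!}=1,
\end{equation}
where the sum is over non-negative integers. Given $T\sim\pi$, split each entry independently according to the probabilities in \eqref{eq:split}. This produces tables with $T=U+\sum_k2^kX^k$. Let $s^k$ be the margins of $X^k$, and put $Y=(U,s^0,\dots,s^L)$.

Given $Y$, the layers $X^k$ are independent and $X^k\sim\FY(s^k)$. The distribution of $Y$ is
\begin{equation}\label{eq:rho}
\rho(U,s)\propto\prod_eu(U_e)\prod_{k=0}^L\theta^{s_+^k}W(s^k).
\end{equation}
Its support $\Y$ consists of the non-negative integer $(U,s)$ such that each $s^k$ has equal row and column totals and $U_v+\sum_k2^ks_v^k=d_v$ for every line. Put $\sigma_v=|v|/\Lambda^4$ and define subsets $\G_0\subseteq\G$ of $\Y$ by
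\begin{align*}
\G_0&=\{U_e\le\Lambda^2z\text{ and }4\sigma_v\le s_v^k\le|v|/2\text{ for all }e,v,k\},\\
\G&=\{\lfloor U_e/2^L\rfloor\le\Lambda^3\text{ and }2\sigma_v\le s_v^k\le|v|\text{ for all }e,v,k\}.
\end{align*}

\begin{lemma}\label{lem:good}
We have $\E[X_e^k\mid T]=\theta\,1\{T_e\ge2^k\}$, and $1-\rho(\G_0)$ is negligible.
\end{lemma}

The proof is in Appendix~\ref{app:good}. Now let $y\in\Y$, let $e$ be the cell in row $i$ and column $j$, and put $b_e^k(y)=s_i^ks_j^k/s_+^k$, with $0/0=0$. When this is positive, let $y^{e,k}$ be obtained from $y$ by raising $U_e$ by $2^k$ and lowering $s_i^k$ and $s_j^k$ by one. We call this a \emph{transfer}. By \eqref{eq:rho},
\begin{equation}\label{eq:ratio}
\rho(y^{e,k})\ge\rho(y)\,b_e^k(y)/(2\theta).
\end{equation}
The next lemma says that transfers cost no more than reshuffling the layers.

\begin{lemma}\label{lem:transfer}
Let $g\ge0$ be a function on $\T$ and let $F(y)=\E[g\mid Y=y]$. Then
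\[
\sum_{y,e,k}\rho(y)\,b_e^k(y)\Big(\sqrt{F(y^{e,k})}-\sqrt{F(y)}\Big)^2\le2\Ent(g\mid Y).
\]
\end{lemma}

\begin{proof}
Fix $y$ and generate each layer from a uniform bijection of tokens. In layer $k$, condition a given token of row $i$ to be matched with a given token of column $j$. The other tokens are then matched uniformly, so the conditional mean of $g$ is $F(y^{e,k})$. For this layer the left side of \eqref{eq:CLL} is therefore $\sum_eb_e^k(y)\,\Phi(F(y^{e,k}),F(y))$. Apply \eqref{eq:CLL} to the mean of $g$ given layer $k$, sum over $k$ using the first inequality in \eqref{eq:product}, and average over $y$.
\end{proof}

\subsection{Digits and carries}\label{sec:box}

We next give $\Y$ free coordinates. Write $U_e=\sum_{k=0}^L2^kq_e^k$, with digits $q_e^k\in\{0,1\}$ for $k<L$. A line can also trade two tokens of layer $k$ for one token of layer $k+1$. We record such trades by \emph{carries} $\gamma_e^k$ attached to cells.

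\begin{definition}
Let $\Omega$ be the box of integer points $x=(x_e)$, where $x_e=(q_e^0,\dots,q_e^L,\gamma_e^0,\dots,\gamma_e^{L-1})$ and
\[
q_e^k\in\{0,1\}\ \ (k<L),\qquad0\le q_e^L\le\Lambda^3,\qquad|\gamma_e^k|\le\Lambda^4.
\]
Fix any table $\hat T\in\T$, with digits $\hat q^{\,0},\dots,\hat q^{\,L}$; its top digits are unrestricted. For $x\in\Omega$ define $y(x)=(U,s)$ by $U=\sum_k2^kq^k$ and
\begin{equation}\label{eq:carry}
s_v^k=\hat q_v^{\,k}-q_v^k-2\gamma_v^k+\gamma_v^{k-1},\qquad\text{with }\gamma^{-1}=\gamma^L=0.
\end{equation}
\end{definition}

The carries cancel in $\sum_k2^ks_v^k$. So $y(x)$ satisfies all the equations that define $\Y$, although some $s_v^k$ may be negative. Only the line sums of the carries affect $y(x)$. To spread them over the cells, we give $\lambda+\gamma^k$ a Fisher--Yates distribution, where $\lambda=\Lambda^6$.

We also need to extend $-\log W$ to small and negative arguments. Let $\ell(t)=\log\Gamma(t+1)$ and $\ell_0(t)=\ell(t)-4t\log n$. Let $\ell_v$ equal $\ell$ on $[\sigma_v,\infty)$, and equal its second order Taylor polynomial at $\sigma_v$ elsewhere. Fix a convex, piecewise cubic $C^2$ function $\chi$ with $\chi(t)=9/10$ for $t\le4/5$ and $\chi(t)=t$ for $t\ge1$. Let $A_1(s)$ and $A_2(s)$ be the sums of $\sigma_v\chi(s_v/\sigma_v)$ over the rows and over the columns. Define
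\[
V(s)=\sum_v\big(\ell_v(s_v)-2s_v\log n\big)-\tfrac12\ell_0(A_1(s))-\tfrac12\ell_0(A_2(s)).
\]
If $s$ has equal row and column totals and $s_v\ge\sigma_v$ for all $v$, then $V(s)=-\log W(s)$.

\begin{definition}\label{def:mu}
Let $t^k$ be the margins of $\lambda+\gamma^k$, so that $t_v^k=\lambda|v|+\gamma_v^k$. Define a probability $\mu$ on $\Omega$ by
\[
\mu(x)\propto e^{-H(x)}\prod_{k\le L}\theta^{s_+^k}\prod_e\frac{u(U_e)}{\prod_{k<L}(\lambda+\gamma_e^k)!},
\qquad H(x)=\sum_{k\le L}V(s^k)-\sum_{k<L}V(t^k).
\]
\end{definition}

Each $s_+^k$ is an affine function of $x$, so everything except $e^{-H}$ is a product over cells.

\begin{lemma}\label{lem:box}
There is a constant $Z>0$ such that $\mu\{x:y(x)=y\}=Z\rho(y)p(y)$ for all $y\in\G$, where $1-p(y)$ is non-negative and negligible.
\end{lemma}

Lemma~\ref{lem:box} is proved in Appendix~\ref{app:box}.

\subsection{Nearly convex interactions}\label{sec:convex}

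Any two cells interact weakly through $H$, but the total interaction felt by one cell is large. Near-convexity takes the place of smallness, through the following lemma. Its proof combines the discrete Bochner method of \citet{BCDP} with the passage from covariance bounds to entropy bounds in \citet{AJKPV}. Related criteria appear in \citet{CCCYZ} for set systems and in \citet{ALZ} for continuous Gibbs samplers.

\begin{lemma}\label{lem:tensor}
For $e=1,\dots,N$, with $N\ge2$, let $\Omega_e$ be a finite set of diameter at most one in a finite-dimensional normed space. Let $H$ be a $C^2$ function near the convex hull of $\prod_e\Omega_e$, with Hessian blocks $H_{ef}$. Suppose that, on this convex hull and for some symmetric arrays $\alpha$ and $\beta$,
\begin{enumerate}
\item $\sum_{e,f}H_{ef}(x)[w_e,w_f]\ge-\eta\sum_e|w_e|^2$ for all vectors $w_e$;
\item $\|H_{ef}(x)\|\le\alpha_{ef}$, and for $e\ne f$, $\|H_{ef}(x)-H_{ef}(x')\|\le\beta_{ef}$ whenever $x$ and $x'$ agree outside $\{e,f\}$;
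\item $\alpha_{ee}+\sum_{f\ne e}(\alpha_{ef}^2+\beta_{ef})\le\eta$ for every $e$.
\end{enumerate}
If $\eta\log N$ is less than a small absolute constant, then every probability proportional to $e^{-H(x)}\prod_ep_e(x_e)$, with all $p_e>0$, satisfies
\[
\Ent g\le2\sum_e\Ent\big(g\mid(x_f)_{f\ne e}\big)\qquad\text{for all }g\ge0.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tensor}. Call two points of the box $\Omega$ neighbors if they differ by one in a single coordinate. Summing over unordered pairs of neighbors, put
\[
\D(\varphi)=\sum_{x\sim x'}\min\{\mu(x),\mu(x')\}\,(\varphi(x)-\varphi(x'))^2.
\]
Appendix~\ref{app:mu} checks the hypotheses of Lemma~\ref{lem:tensor} and obtains the following.

\begin{lemma}\label{lem:mu}
For every real function $\varphi$ on $\Omega$, we have $\Ent_\mu(\varphi^2)\preceq\D(\varphi)$ and $\Var_\mu\varphi\preceq\D(\varphi)$. Also $\log(1/\min_x\mu(x))\preceq N$.
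\end{lemma}

Proposition~\ref{prop:lsi} now follows by a chain of comparisons. A change of digit is a transfer, and a change of carry is a path of three transfers. Lemma~\ref{lem:transfer} bounds transfers by the entropy of the layers, and \eqref{eq:LY} bounds that entropy by swaps of size $2^k$. The details are in Appendix~\ref{app:lsi}.

\section{The mixing time of the Burnside process}\label{sec:burnside}

This section proves Theorem~\ref{thm:mix}. Section~\ref{sec:smoothing} compares one step of the process with the forms $\cE_l$. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds.

\subsection{The entropy lost in one step}\label{sec:smoothing}

A Burnside step performs many swaps at once. A comparison that keeps only one of them would lose a large factor. Instead we show that the entropy lost in a step controls all the swap forms of the \emph{output} simultaneously.

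\begin{proposition}\label{prop:smooth}
For every density $g$ with respect to $\pi$,
\[
\sum_{l=1}^n\frac{\min(l,N)}{l^2}\,\cE_l(Pg)\preceq\Ent g-\Ent Pg+\err(g).
\]
\end{proposition}

The weight is the product of $1/l$, the mean number of $l$-cycles in a cell, and $\min(1,N/l)$, roughly the chance of finding another cycle of that length. The proof is in Appendix~\ref{app:step}.

\subsection{The upper bound}\label{sec:upper}

A swap of size $l+l'$ is a swap of size $l$ followed by one of size $l'$. Since $\pi$ is uniform, $\cE_{l+l'}\le2\cE_l+2\cE_{l'}$. Averaging over the ways to write $M=l+l'$ gives
\[
\cE_M\le\frac8M\sum_{l\le M}\cE_l\le8\Big(1+\frac MN\Big)\sum_{l\le M}\frac{\min(l,N)}{l^2}\,\cE_l,
\]
and this is trivial for $M=1$. Apply Proposition~\ref{prop:lsi} to $Pg$, use this bound with $M=2^k\le1+n/N$, and then use Proposition~\ref{prop:smooth}. Since $P$ is symmetric, a term $\err(Pg)$ is also a term $\err(g)$. We obtain
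\begin{equation}\label{eq:contract}
\Ent Pg\le\tau\,(\Ent g-\Ent Pg)+\err(g),\qquad\text{where }\tau=\Lambda^{O(1)}(1+n/N^2).
\end{equation}

Let $h_t=\sum_T\pi(T)D(P^t(T,\cdot)\|\pi)$. Apply \eqref{eq:contract} to the density of $P^t(T,\cdot)$ and average over $T\sim\pi$. These densities average to the constant $1$, so the averaged error is a negligible number $\zeta$ that does not depend on $t$. Hence $(1+\tau)h_{t+1}\le\tau h_t+\zeta$, and
\[
h_t\le n^3e^{-t/(1+\tau)}+\zeta.
\]
This is at most $2\varepsilon^2$ once $t\ge4(1+\tau)\log(n/\varepsilon)$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{h_t/2}\le\varepsilon$. This proves the upper bound in Theorem~\ref{thm:mix}.

The same reasoning applies to the heat-bath chain $K$ studied in \citet{CDGJM}. This chain picks a uniform $2\times2$ subtable and redraws it uniformly given its margins.

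\begin{corollary}
Under \eqref{eq:standing}, the $2\times2$ heat-bath chain has $t_{\rm avg}(\varepsilon)\le IJ\Lambda^C$.
\end{corollary}

\begin{proof}
Each expectation in the sum defining $\cE_l(g)$ is at most four times the mean variance of $\sqrt g$ given the entries outside the subtable. That variance is at most the conditional entropy of $g$. By convexity of entropy, $\cE_l(g)\le4N(\Ent g-\Ent Kg)$. Now use Proposition~\ref{prop:lsi} and average as above.
\end{proof}

\subsection{The lower bounds}\label{sec:lower}

Let $T'$ be one step from any table $T$. The $l$-cycles of cell $e$ stay in place unless some other cell has an $l$-cycle. The cells are split independently and $\E[a_e^{(l)}\mid T]\le1/l$. Therefore
\begin{equation}\label{eq:speed}
\E(T_e-T_e')_+\le\sum_{l\le n}\min(1,N/l)\le N(1+\log n).
\end{equation}
After $t$ steps the expected $\ell^1$ distance from the start is thus at most $2tN^2(1+\log n)$.

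At least one step is always needed. If $z<20\kappa$ then $n\le N^2$, and there is nothing more to prove. Otherwise put $D=z/(20\kappa)\ge1$. An $\ell^1$ ball of radius $DN$ about a table contains at most $e^N(\sum_{k\in\mathbb Z}e^{-|k|/D})^N\le(9D)^N$ integer points. On the other hand, writing $r_i,c_j$ for the margins, Theorem~1.1 of \citet{BLP} gives
\[
|\T|\ge(e(n+1))^{-(I+J)}\inf_{x_i,y_j\in(0,1)}\prod_ix_i^{-r_i}\prod_jy_j^{-c_j}\prod_{i,j}\frac1{1-x_iy_j}.
\]
Put $w_{ij}=r_ic_j/n\ge z/\kappa$. The product equals $\prod_{i,j}(x_iy_j)^{-w_{ij}}/(1-x_iy_j)$, which is at least $\prod_{i,j}(1+w_{ij})\ge(20D)^N$. So the ball has probability at most $2^{-N}(e(n+1))^{I+J}\le1/4$ under $\pi$. By Markov's inequality the chain is in the ball around its start with probability at least $3/4$ whenever $t\le D/(8N(1+\log n))$. At all such times it is at distance at least $1/2$ from $\pi$. Since $z\ge n/(\kappa N)$, this range includes all $t\le2\Lambda^{-3}n/N^2$, which proves the lower bound.

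For the last claim of Theorem~\ref{thm:mix}, start from a table with $T_{11}=\min(r_1,c_1)\ge mz$. By \eqref{eq:speed}, this entry exceeds $mz/2$ with probability at least $3/4$ whenever $t\le mz/(8N(1+\log n))$. Under $\pi$ that event has probability at most $2\kappa/m\le1/4$. This range includes all $t\le\Lambda^{-3}mn/N^2$. \qed

\section{A nearly linear time sampler}\label{sec:sampler}

The measure $\mu$ is explicit, and Lemma~\ref{lem:mu} has no error term. So $\mu$ can be sampled from any starting point. The algorithm of Theorem~\ref{thm:alg} is as follows.
\begin{enumerate}
\item Construct a table $\hat T$ by the northwest corner rule, and set $x=0\in\Omega$.
\item Run the lazy Metropolis chain for $\mu$ for $N\Lambda^{O(1)}$ steps. A proposal changes one uniformly chosen coordinate by $\pm1$, and is rejected if it leaves $\Omega$.
\item Let $(U,s)=y(x)$. If $(U,s)\in\G$, draw $X^k\sim\FY(s^k)$ independently and return $U+\sum_k2^kX^k$. Otherwise return $\hat T$.
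\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The Dirichlet form of the chain in step~2 is $\D/(4N(2L+1))$. By Lemma~\ref{lem:mu}, the inverse of its logarithmic Sobolev constant is at most $N\Lambda^{O(1)}$. A lazy reversible chain mixes within a constant times this inverse times $\log\log(1/\min\mu)+\log(1/\varepsilon)$ steps \citep[Section~3]{DSC}. Thus step~2 ends within $\varepsilon/3$ of $\mu$.

Let $\Omega_\G=\{x:y(x)\in\G\}$. If $y(x)\in\G_0$, then every neighbor of $x$ is in $\Omega_\G$. Apply the variance bound of Lemma~\ref{lem:mu} to the indicator of $\Omega_\G$, and use Lemma~\ref{lem:box}. This gives
\[
\mu(\Omega_\G)\,(1-\mu(\Omega_\G))\preceq NZ\,\rho(\G\setminus\G_0).
\]
Since $\mu(\Omega_\G)\ge Z/2$, Lemma~\ref{lem:good} shows that $1-\mu(\Omega_\G)$ is negligible. By Lemmas~\ref{lem:good} and~\ref{lem:box}, the law of $y(x)$ under $\mu$ is then at negligible distance from $\rho$. Adding Fisher--Yates layers to a sample from $\rho$ gives exactly $\pi$.

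It remains to count operations. We store the vectors $s^k$ and $t^k$ together with their sums $A_1$ and $A_2$. A proposal changes $O(1)$ of these numbers. Its acceptance probability needs $O(1)$ evaluations of $\ell,\ell',\ell'',\chi$, elementary functions and $u$. To evaluate $u$, note that $u=u_0$, where $u_{L+1}=1$ and
\[
u_k(t)=\sum_{j=0}^t\frac{(-\theta)^j}{j!}\,u_{k+1}\big(\lfloor(t-j)/2\rfloor\big).
\]
Dropping the terms with $j>\Lambda^2$ causes a negligible error and leaves $O(\Lambda^2)$ arguments at each level. So a step can be simulated with negligible error in $\Lambda^{O(1)}$ bit operations. Step~3 consists of $L+1$ shuffles of at most $N$ tokens each.
\end{proof}

\section{Conclusion}

For large balanced tables and a typical start, the cheap steps of \citet{DH} are accompanied by a polylogarithmic mixing time as long as the average entry is at most the number of cells. Beyond that point, cycles of equal length become rare and the number of steps grows linearly in $n$. The Fisher--Yates layers of Section~\ref{sec:layers} avoid this problem because they use only logarithmically many lengths.

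Our results have three limitations. First, the exponent $C$ is large, and the theorems do not cover tables as small as the two data sets in \citet{DH}. Second, the upper bound in Theorem~\ref{thm:mix} does not name a good starting table. We expect that any table without unusually large entries is one, but we have not proved this. Third, margins that force entries of very different sizes are not treated. It is also natural to ask whether the process has a cutoff in the fast regime.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

Shifting $X^k$ by $j$ in \eqref{eq:split} shows that, given $T$, the $j$th factorial moment of $X_e^k$ is $\theta^j1\{T_e\ge j2^k\}$. This gives the first claim. It also gives $\E[e^{X_e^k}\mid T]\le e^{2\theta}$, and $\Prob(X_e^k\ge1\mid T)\ge\theta/2$ when $T_e\ge2^k$.

By Markov's inequality, $\pi(T_e\ge\lceil e\kappa z\rceil)\le1/e$, and $\lceil e\kappa z\rceil\le4\kappa z$. Lemma~\ref{lem:tail} then gives $\pi(T_e>\Lambda^2z)\le e^{1-\Lambda^2/(4\kappa)}$, which is negligible. So we may fix a table $T$ with all entries at most $\Lambda^2z$.

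In a line $v$, the entries smaller than $2^L$ add up to at most $|v|z/2$. Hence at least $|v|/(2\Lambda^2)$ entries are at least $2^L$. Thus $s_v^k$ dominates a binomial variable of mean at least $|v|/(32\Lambda^3)\ge8\sigma_v$. Chernoff's bound makes the event $s_v^k<4\sigma_v$ negligible. The bound on the exponential moment does the same for $s_v^k>|v|/2$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

Fix $y=(U,s)\in\G$. It determines the digits $q$, and they lie in the allowed ranges. Equation \eqref{eq:carry} is equivalent to
\[
2^{k+1}\gamma_v^k=\sum_{j\le k}2^j\big(\hat q_v^{\,j}-q_v^j-s_v^j\big),\qquad k<L.
\]
The sum over all $j\le L$ vanishes, so the right side is divisible by $2^{k+1}$. Thus $y$ prescribes integer line sums $\gamma_v^k$. They have equal row and column totals, and $|\gamma_v^k|\le2|v|$. The points with $y(x)=y$ are exactly the choices of carries in $\Omega$ with these line sums.

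At such points $V=-\log W$ in every term of $H$. So, for a constant $Z$,
\[
\mu(x)=Z\rho(y)\prod_{k<L}\Big(\frac1{W(t^k)}\prod_e\frac1{(\lambda+\gamma_e^k)!}\Big).
\]
The sum of the last product over these points is the probability $p(y)$ that independent $\FY(t^k)$ tables have all their entries within $\Lambda^4$ of $\lambda$. Each entry is hypergeometric with mean $\lambda+O(1)$. By Chernoff's bound it falls outside this range with probability at most $2e^{-c\Lambda^8/\lambda}=2e^{-c\Lambda^2}$. \qed

\subsection{Proof of Lemma~\ref{lem:tensor}}\label{app:tensor}

Write $\mu$ for the probability in the statement, and $\E_e$ for expectation given all coordinates except $x_e$. For a real function $\varphi$, put $\Delta_e\varphi=\varphi-\E_e\varphi$ and $\xi_e=\E_e[(\Delta_e\varphi)x_e]$. The vector $\xi_e$ does not depend on the choice of origin, so $|\xi_e|\le\E_e|\Delta_e\varphi|$.

\paragraph{Two coordinates.} We claim that for $e\ne f$, in $L^2(\mu)$,
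\begin{equation}\label{eq:pair}
\langle\Delta_e\varphi,\Delta_f\varphi\rangle\ge\E\,H_{ef}[\xi_e,\xi_f]-O(\alpha_{ef}^2+\beta_{ef})\big(\|\Delta_e\varphi\|^2+\|\Delta_f\varphi\|^2\big).
\end{equation}
It suffices to prove this with all other coordinates fixed. Call the two remaining coordinates $x$ and $y$, and choose the origins so that both have mean zero. Put $\alpha=\alpha_{ef}$ and $\delta=\alpha^2+\beta_{ef}$, and let $h$ be the value of $H_{ef}$ at $(0,0)$.

Up to functions of one variable, $H$ equals $h[x,y]+O(\beta_{ef})$. Thus the joint law is proportional to $p_0(x)q_0(y)(1-h[x,y]+O(\delta))$ for some probabilities $p_0$ and $q_0$. These agree with the marginals $p$ and $q$ up to factors $1+O(\alpha)$, so their means are $O(\alpha)$. Summing over one variable improves the agreement to $1+O(\delta)$. The joint law is therefore
\begin{equation}\label{eq:joint}
p(x)q(y)\big(1-h[x,y]+O(\delta)\big).
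\end{equation}

Write $\varphi=\E\varphi+\varphi_1(x)+\varphi_2(y)+\psi$, where $\varphi_1$ and $\varphi_2$ have mean zero and $\psi$ is orthogonal to every function of one variable. Then
\[
\Delta_e\varphi=\varphi_1-\E[\varphi_1\mid y]+\psi,\qquad\Delta_f\varphi=\varphi_2-\E[\varphi_2\mid x]+\psi.
\]
By \eqref{eq:joint}, $|\E[\varphi_1\mid y]|=O(\alpha)\|\varphi_1\|$, and likewise for $\varphi_2$. Since $\alpha^2\le\eta$ is small, the norms of $\varphi_1,\varphi_2,\psi$ are all $O(M)$, where $M^2=\|\Delta_e\varphi\|^2+\|\Delta_f\varphi\|^2$. Put $c_1=\E[\varphi_1x]$ and $c_2=\E[\varphi_2y]$. Expanding and using \eqref{eq:joint},
\begin{equation}\label{eq:inner}
\langle\Delta_e\varphi,\Delta_f\varphi\rangle=\|\psi\|^2-\langle\varphi_1,\varphi_2\rangle+O(\alpha^2M^2)=\|\psi\|^2+h[c_1,c_2]+O(\delta M^2).
\end{equation}
Also $|\xi_e-c_1|\le O(\alpha M)+\E[|\psi|\mid y]$, and similarly for $\xi_f-c_2$. Hence
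\[
\E\,H_{ef}[\xi_e,\xi_f]=h[c_1,c_2]+O(\delta M^2)+O(\alpha M\|\psi\|).
\]
The last error is at most $\|\psi\|^2+O(\alpha^2M^2)$. Comparing with \eqref{eq:inner} proves \eqref{eq:pair}.

\paragraph{Variance.} Let $\mathcal L=\sum_e\Delta_e$. Sum \eqref{eq:pair} over $e\ne f$, and add and subtract the diagonal terms $H_{ee}[\xi_e,\xi_e]$. The three hypotheses give
\[
\|\mathcal L\varphi\|^2\ge(1-O(\eta))\sum_e\|\Delta_e\varphi\|^2=(1-O(\eta))\langle\varphi,\mathcal L\varphi\rangle.
\]
The operator $\mathcal L$ is self-adjoint and non-negative, and its kernel consists of the constants. Its other eigenvalues are therefore at least $1/(1+\eta')$, where $\eta'=O(\eta)$. In particular, for any functions $\varphi_e$,
\begin{equation}\label{eq:cov}
\Var\Big(\sum_e\varphi_e(x_e)\Big)\le(1+\eta')\sum_e\Var\varphi_e(x_e).
\end{equation}
This holds for every choice of the weights $p_e$.

\paragraph{Entropy.} For strictly positive marginals $\boldsymbol\nu=(\nu_e)$, let $\Psi(\boldsymbol\nu)$ be the least relative entropy with respect to $\mu$ of a law with these marginals. Let $\Psi_0(\boldsymbol\nu)=\sum_eD(\nu_e\|\mu_e)$. The function $\Psi$ is the Legendre transform of $(\varphi_e)\mapsto\log\E\exp\sum_e\varphi_e(x_e)$, with each $\varphi_e$ taken modulo constants. Its Hessian is the inverse of the quadratic form $\Var(\sum_e\varphi_e)$, computed under the tilt of $\mu$ with marginals $\boldsymbol\nu$. The Hessian of $\Psi_0$ is the inverse of the form $\sum_e\Var_{\nu_e}\varphi_e$. A tilt only changes the weights $p_e$, so \eqref{eq:cov} shows that $(1+\eta')\Psi-\Psi_0$ is convex. It vanishes, together with its gradient, at the marginals of $\mu$. Hence it is non-negative, and by continuity
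\[
\sum_e\Ent\E[g\mid x_e]\le(1+\eta')\Ent g\qquad\text{for all }g\ge0.
\]

The hypotheses persist when some coordinates are fixed. Let $C_k$ be the best constant in the conclusion of the lemma, over all conditionings that leave $k$ coordinates free. Then $C_1=1$. Average the identity $\Ent g=\Ent\E[g\mid x_e]+\Ent(g\mid x_e)$ over the $k$ free coordinates to get
\[
\Ent g\le\frac{1+\eta'}k\Ent g+\frac{k-1}k\,C_{k-1}\sum_e\Ent\big(g\mid(x_f)_{f\ne e}\big).
\]
Thus $C_k\le C_{k-1}(k-1)/(k-1-\eta')$, and $C_N\le\exp(O(\eta\log N))\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:mu}}\label{app:mu}

Give each $x_e$ the maximum norm, after dividing each coordinate by the length of its range. On the convex hull of $\Omega$, every argument $s$ of $V$ in $H$ satisfies $|s_v|\preceq|v|$. For the top layer this uses $\hat q_v^{\,L}\le d_v/2^L\le4\kappa|v|$. Hence $0.9N/\Lambda^4\le A_1,A_2\le n^3$, and on this range $-4\log n\le\ell_0'\le0$. We also use $1/(t+1)\le\ell''(t)\le1/t$ and $|\ell'''(t)|\le1/t^2$.

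\paragraph{Smoothness.} Differentiating $V$ gives
\[
|\partial_vV|\preceq1,\qquad|\partial_v\partial_{v'}V|\preceq\frac{1\{v=v'\}}{|v|}+\frac1N,\qquad|\partial_v\partial_{v'}\partial_{v''}V|\preceq\frac{1\{v=v'=v''\}}{|v|^2}+\frac1{mN}.
\]
The Hessian of $V$ is Lipschitz, and the last bound holds on each of its smooth pieces. A cell affects only its own two lines. So we can take $\alpha_{ef}\preceq\omega_{ef}$ and $\beta_{ef}\preceq\omega_{ef}/m$, where
\[
\omega_{ef}=\frac1N+\sum_{v\ni e,f}\frac1{|v|}.
\]
Since $\omega_{ef}\le3/m$ and $\sum_f\omega_{ef}=3$, the left side of the third hypothesis of Lemma~\ref{lem:tensor} is at most $\Lambda^{O(1)}/m$. For large $C$ this is below $\Lambda^{-4}$.

\paragraph{Convexity.} Put $\bar s_v=\max(s_v,\sigma_v)+1$. Then $\ell_v''(s_v)\ge1/\bar s_v$, and the sum of $\bar s_v$ over the rows is at most $3A_1/2$. We have $\ell_0'\le0$, $\chi''\ge0$ and $0\le\chi'\le1$. So the second derivative of $-\frac12\ell_0(A_1)$ in a direction $w$ is at least
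\[
-\frac1{2A_1}\Big(\sum_{\rm rows}|w_v|\Big)^2\ge-\frac34\sum_{\rm rows}\frac{w_v^2}{\bar s_v},
\]
by Cauchy--Schwarz. The same holds for the columns. Therefore $\nabla^2V[w,w]\ge\frac14\sum_vw_v^2/\bar s_v$.

Write $\|w\|^2=\sum_vw_v^2/|v|$, applying this to the line sums when $w$ is an array. Let a dot denote the derivative in a given direction $\dot x$. For $k<L$ we have $\bar s_v^k\le5\Lambda^4|v|$ and $t_v^k\ge\lambda|v|/2$. At $t^k$ the Hessian of $V$ is at most $\sum_vw_v^2/t_v^k$. Dropping the convex term $V(s^L)$, we get
\[
\nabla^2H[\dot x,\dot x]\ge\frac1{20\Lambda^4}\sum_{k<L}\|\dot s^k\|^2-\frac2\lambda\sum_{k<L}\|\dot\gamma^k\|^2.
\]
By \eqref{eq:carry}, $2\dot\gamma_v^k-\dot\gamma_v^{k-1}=-(\dot s_v^k+\dot q_v^k)$. The triangle inequality and Cauchy--Schwarz give
\[
\sum_{k<L}\|\dot\gamma^k\|^2\le\sum_{k<L}\|\dot s^k+\dot q^k\|^2\le2\sum_{k<L}\|\dot s^k\|^2+4\sum_{k<L}\sum_e(\dot q_e^k)^2.
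\]
As $\lambda=\Lambda^6\ge80\Lambda^4$, the terms in $\dot s$ have a non-negative total. What remains is at least $-(8L/\lambda)\sum_e|\dot x_e|^2$. So Lemma~\ref{lem:tensor} applies with $\eta=\Lambda^{-4}$; note that $\log N\le2\Lambda$.

\paragraph{One cell.} Fix all cells but one. As a function of that cell, $H$ is within $O(1)$ of an affine function with coefficients of size $\preceq1$, and $2/3\le u\le4/3$. So the conditional law is within a constant factor of a product over the $2L+1$ coordinates. Each factor $p$ is log-concave on an interval of $K\preceq1$ integers and has $\log(1/\min p)\preceq1$.

For $a\le t<b$, log-concavity gives $\min\{p(t),p(t+1)\}\ge\min\{p(a),p(b)\}$. Write $\varphi(b)-\varphi(a)$ as a sum of increments in $\Var_p\varphi=\sum_{a<b}p(a)p(b)(\varphi(b)-\varphi(a))^2$. This yields
\[
\Var_p\varphi\le K^2\sum_t\min\{p(t),p(t+1)\}(\varphi(t+1)-\varphi(t))^2.
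\]
By \eqref{eq:crude} the same bound holds for $\Ent_p(\varphi^2)$, up to a factor $\preceq1$. It passes to the product by \eqref{eq:product}. It then passes to the conditional law, because a bounded change of density changes both sides by bounded factors.

Lemma~\ref{lem:tensor} now gives $\Ent_\mu(\varphi^2)\preceq\D(\varphi)$. The variance bound follows by applying this to $1+t\varphi$ and letting $t\to0$. Finally, changing one cell changes $\log\mu$ by $\preceq1$, and $\log|\Omega|\preceq N$. This gives the bound on $\min\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:lsi}}\label{app:lsi}

Let $F=\E[g\mid Y]$. By Lemma~\ref{lem:good}, $\delta=\E[g\,1\{Y\notin\G_0\}]$ is a term $\err(g)$. If $\delta>1/2$, then $\Ent g\le n^3\le2n^3\delta$ and we are done. Otherwise $b=\E_\rho[F\mid\G]$ lies in $[1/2,2]$. Define $\varphi(x)=\sqrt{F(y(x))}$ if $y(x)\in\G$, and $\varphi(x)=0$ otherwise. By Lemma~\ref{lem:box},
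\begin{equation}\label{eq:entlower}
\Ent_\mu(\varphi^2)\ge\frac Z2\sum_{y\in\G}\rho(y)\Phi(F(y),b)\ge\frac Z2\big(\Ent F-\err(g)\big).
\end{equation}
The first inequality holds because $b$ minimizes the middle sum. The second holds because $F\le|\T|$, so that $\Phi(F,b)\le2n^3F+2$ outside $\G$.

We next bound $\D(\varphi)$. Suppose $x\sim x'$, and write $y=y(x)$ and $y'=y(x')$. If $y\in\G$ and $y'\notin\G$, then $y\notin\G_0$. Such pairs contribute at most $2N(2L+1)Z\delta$.

Now suppose that both $y$ and $y'$ are in $\G$, and that $x'$ is obtained from $x$ by raising a given coordinate of cell $e$. Then $y$ and $y'$ determine each other. For fixed $y$, the weights $\min\{\mu(x),\mu(x')\}$ add up to at most $Z\min\{\rho(y),\rho(y')\}$. There are two cases.
\begin{itemize}
\item If the coordinate is $q_e^k$, then $y'=y^{e,k}$.
\item If the coordinate is $\gamma_e^k$, put $y_1=y^{e,k}$. Then $y_1^{e,k}=(y')^{e,k+1}$. So $y$ and $y'$ are joined by three transfers, based at $y$, $y_1$ and $y'$.
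\end{itemize}
At each of these base points every $s_v^j$ lies in $[\sigma_v,|v|]$, so every $b_e^j$ is at least $\Lambda^{-8}$. Also $\rho(y)\preceq\rho(y_1)$ by \eqref{eq:ratio}. Each transfer is used a bounded number of times. By Cauchy--Schwarz and Lemma~\ref{lem:transfer},
\[
\D(\varphi)\preceq Z\big(\Ent(g\mid Y)+\err(g)\big).
\]
Combining this with \eqref{eq:entlower} and Lemma~\ref{lem:mu},
\[
\Ent g=\Ent F+\Ent(g\mid Y)\preceq\Ent(g\mid Y)+\err(g).
\]

It remains to bound $\Ent(g\mid Y)$. The values $Y\notin\G_0$ contribute at most $n^3\delta$, because the conditional law of $T$ has no atom smaller than $(n!)^{-1}$. For $Y\in\G_0$, apply \eqref{eq:product} and \eqref{eq:LY} to the independent layers. Transposing tokens from cells $e$ and $e'$ of layer $k$ turns $T$ into $T^{e,e',2^k}$, or does nothing if the cells share a line. Since $s_+^k\ge N/\Lambda^4$ on $\G_0$, these values contribute
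\[
\preceq\frac1N\sum_k\sum_{e,e'}\E\Big[X_e^kX_{e'}^k\Big(\sqrt{g(T^{e,e',2^k})}-\sqrt{g(T)}\Big)^2\Big]=\theta^2\sum_k\cE_{2^k}(g).
\]
The equality uses Lemma~\ref{lem:good} and the independence of the cells given $T$. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:step}

Put $h=\E[g\mid\mathcal R]$ and $f=Pg=\E[h\mid T]$, as in \eqref{eq:P}. By Jensen's inequality,
\begin{equation}\label{eq:loss}
\Ent(h\mid T)=\Ent h-\Ent f\le\Ent g-\Ent Pg.
\end{equation}
If $A$ is an event of negligible probability that does not depend on $g$, then $\E[h1_A]=\E[g\,\Prob(A\mid\mathcal R)]$ is a term $\err(g)$. So is $\E[f1_A]$.

\paragraph{Planting two cycles.} For distinct cells with $T_e,T_{e'}\ge l$, define
\[
h_{e,e',l}(T)=\E\big[h\cdot l\,a_e^{(l)}\cdot l\,a_{e'}^{(l)}\,\big|\,T\big].
\]
Weighting a uniform permutation of $t$ points by $l\,a^{(l)}$ produces the cycle type of one $l$-cycle together with a uniform permutation of $t-l$ points. So $h_{e,e',l}(T)$ is the mean of $h$ when an $l$-cycle is planted in each of $e$ and $e'$, and the rest of $T$ is split as usual. Moving the two planted cycles to the other two corners of the rectangle does not change $\mathcal R$. Hence $h_{e,e',l}(T)$ equals the corresponding quantity for $T^{e,e',l}$ and the other two corners. Comparing both values of $\sqrt f$ with the square root of this common value gives
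\begin{equation}\label{eq:plant}
\cE_l(f)\le\frac4N\sum_{e\ne e'}\E\Big[1\{T_e,T_{e'}\ge l\}\big(\sqrt{h_{e,e',l}}-\sqrt f\big)^2\Big].
\end{equation}

\paragraph{Marking one cycle in each cell.} Let $R=\Lambda^2$, and let $K_e$ be the number of cycles in cell $e$. Choose independent marks as follows. If $K_e\le R$, set $M_e=l$ with probability $a_e^{(l)}/R$. In all remaining cases set $M_e=0$. The number $K$ of cycles of a uniform permutation of $t$ points has $\E2^K=t+1$. So the event $K_e>R$ has negligible probability for every $T$, with or without a planted cycle. Given $T$, the marks are therefore independent, with
\[
\frac1{2lR}\le\Prob(M_e=l\mid T)\le\frac1{lR}\qquad(1\le l\le T_e).
\]
Let $\tilde h_{e,e',l}=\E[h\mid T,M_e=M_{e'}=l]$. This is the planted mean of $h$ conditioned on $K_e,K_{e'}\le R$. Since $l\,a_e^{(l)}\le n$,
\[
|\tilde h_{e,e',l}-h_{e,e',l}|\le2n^2\,\E\big[h\,1\{\max(K_e,K_{e'})>R\}\,\big|\,T\big]+\zeta f
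\]
for a negligible $\zeta$. As $(\sqrt a-\sqrt b)^2\le|a-b|$, we may replace $h_{e,e',l}$ by $\tilde h_{e,e',l}$ in \eqref{eq:plant}, at the cost of a factor two and a term $\err(g)$.

\paragraph{Separating the lengths.} Fix $T$, and write $\E_T$ and $\Ent_T$ for conditional means and entropies. Let $S_l=\{e:M_e=l\}$. We claim that
\begin{equation}\label{eq:lengths}
\sum_{l\ge1}\Ent_T\E_T[h\mid S_l]\le5\Ent_Th.
\end{equation}
First take a single mark with law $p$, where $p_l\le1/2$ for $l\ge1$, and let $\nu$ be another law. Then
\[
\Phi(1-\nu_l,1-p_l)\le2(\nu_l-p_l)^2\le4\Phi(\nu_l,p_l).
\]
So the relative entropies of the indicators $1\{M=l\}$ add up to at most $5D(\nu\|p)$. For many marks, tilt their joint law by $h$, order the cells, and expand the relative entropy of $S_l$ by the chain rule. The reference law is a product. By convexity, each term can only grow if we condition on the earlier marks and not merely on their indicators. Sum over $l$, apply the bound for a single mark, and use the chain rule again. This bounds the left side of \eqref{eq:lengths} by $5\Ent_T\E_T[h\mid M]\le5\Ent_Th$.

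\paragraph{Counting pairs.} Fix $l$, and color the cells independently and uniformly with $Q_l=\lceil N/l\rceil$ colors. For a color class $B$, put $h_B=\E_T[h\mid S_l\cap B]$ and $n_B=|S_l\cap B|$. The function $a\mapsto(\sqrt a-\sqrt f)^2$ is convex. Jensen's inequality therefore gives
\begin{align*}
\sum_{\substack{e,e'\in B\\e\ne e'}}\Prob(e,e'\in S_l\mid T)\Big(\sqrt{\tilde h_{e,e',l}}-\sqrt f\Big)^2
&\le\E_T\big[n_B^2(\sqrt{h_B}-\sqrt f)^2\big]\\
&\le R^2\Ent_Th_B+N^2\,\E_T[(h+f)1\{n_B>R\}].
\end{align*}
By \eqref{eq:product}, the entropies $\Ent_Th_B$ add up to at most $\Ent_T\E_T[h\mid S_l]$. With the coloring random, $n_B$ is a sum of independent indicators of total mean at most one. So $n_B>R$ has probability at most $1/R!$, and the last term averages to $\err(g)$.

Two cells share a color with probability $1/Q_l\ge\min(l,N)/(2N)$. If both have entries at least $l$, then both lie in $S_l$ with probability at least $(2lR)^{-2}$. Sum over the classes, average over the coloring and over $T$, and use \eqref{eq:plant}. The result is
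\[
\frac{\min(l,N)}{l^2}\,\cE_l(f)\le O(R^4)\,\E\big[\Ent_T\E_T[h\mid S_l]\big]+\err(g).
\]
Summing over $l\le n$ and using \eqref{eq:lengths} and \eqref{eq:loss} completes the proof. \qed

\subsection{Proof of the claim in Example~\ref{ex:smooth}}\label{app:smooth}

Here \eqref{eq:standing} is not assumed, and implied constants depend only on $\delta$. Let $\mathcal S$ be the maximum attained by the typical table. Give the complete bipartite graph on the lines the conductances $w_e=z_e(1+z_e)$, and let $\Delta$ be its weighted number of spanning trees. Theorem~1.3 of \citet{BH12}, together with their bounds on its correction factor and the matrix-tree theorem, gives the following. For smooth margins and large $I$, the number $|\T|$ is within a constant factor of $e^{\mathcal S}\Delta^{-1/2}$ times a function of $I$ and $J$ alone.

Lower the two margins through a cell $e$ at unit speed, for a time $k=\lceil A\tau\rceil$, where $A$ is a constant. The typical table has the form $z_{ij}=1/(e^{\alpha_i+\beta_j}-1)$, so $-\dot z_{ij}=w_{ij}(\dot\alpha_i+\dot\beta_j)$. Thus $-\dot z$ is the unit electrical current between the two ends of $e$. While all entries stay in $[\delta\tau/2,2\tau]$, the conductances are of order $\tau^2$, and every edge $f$ has effective resistance $R_f=O(1/(I\tau^2))$. The energy identity $\sum_f\dot z_f^2/w_f=R_e$ gives $\sum_f\dot z_f^2=O(1/I)$. For $I$ large in terms of $A$ and $\delta$, the entries therefore do stay in this range. Moreover,
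\[
\dot{\mathcal S}=-\log(1+1/z_e)\le-c/\tau,\qquad\Big|\frac d{dt}\log\Delta\Big|=\Big|\sum_fR_f\dot w_f\Big|=O\Big(\frac1{\tau\sqrt I}\Big).
\]
Comparing the enumeration formula at the two ends gives $\pi(T_e\ge k)=O(e^{-cA})$ for large $I$. Choose $A$ so that this is at most $1/2$. Lemma~\ref{lem:tail} then gives $\E_\pi T_e\le2k=O(\tau)$. Since $z\ge\delta\tau\ge\delta^2$, the margins are $O(1)$-balanced. \qed

\end{document}
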